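# Adaptive Partition Factor Analysis Without Labels: Exact Identifiability, Minimax Rates and Polynomial-Time Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-study factor models split variation into a part shared by all units and parts specific to some of them. Adaptive partition factor analysis lets each unit switch each specific factor on or off, so the groups themselves are latent. With $p$ variables and $k$ specific factors, the data then form a mixture of up to $2^k$ overlapping centered Gaussians. We show that the shared and specific parts can nevertheless be learned without labels, for every loading matrix of full column rank and under arbitrary dependence among the switches. The shared covariance is identified exactly when no two switches are complementary. The whole model is identified exactly when no two are complementary or equal. Both facts follow from a stability inequality whose constant depends on neither the dimension nor the number of groups. For well-conditioned models in which every two switches agree, and disagree, with probability at least $\delta$, the minimax squared error for the loadings is of order $kp/n+\min\{k,k^2/(n\delta^2)\}$ once the sample size satisfies $n\gtrsim kp$. We find the corresponding rate for the shared covariance, and attain both in polynomial time when $n$ exceeds a fixed polynomial in $p/\delta$.

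## 1 Introduction

Data pooled from several sources usually contain both common and source-specific variation. Multi-study factor analysis (De Vito et al., 2019) separates the two using known study labels. Grabski et al. (2023) allow a factor to belong to any subset of the studies. Chandra et al. (2024) analyze *information switching*, in which variation moves between the shared and specific parts without changing the likelihood.

Bortolato and Canale (2024) attach the activation of specific factors to individual units. After integrating out the Gaussian factors, their adaptive partition factor analysis (APAFA) reads

$$
y_i\mid\psi_i\sim N\{0,\Omega(\psi_i)\},\qquad \Omega(\psi)=\Omega_0+\Gamma\,\mathrm{diag}(\psi)\,\Gamma^\top,\qquad \psi_i\in\{0,1\}^k. \tag{1}
$$

Here $\Omega_0=\Lambda\Lambda^\top+\Sigma$ is the shared covariance and $\Gamma$ is the $p\times k$ matrix of specific loadings. The appeal of (1) is that it can reveal groups nobody recorded. The authors fit it without labels in one simulation, and find tumour subtypes in expression data.

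Their identification arguments take the group covariances as given. They establish uniqueness of the activations for fixed loadings, and exclude orthogonal rotations of the loadings for fixed activations. Three questions remain. When do unlabelled data determine $\Omega_0$ and $\Gamma$ if all parameters vary together? How many units are needed? Can the answer be computed?

Existing theory does not settle these questions. With labels, the problem is joint diagonalization, whose uniqueness is governed by correlations between variance profiles (Afsari, 2008; see also Wang et al., 2026). Without labels, general methods for Gaussian mixtures have cost exponential in the number of components (Moitra and Valiant, 2010). Faster methods assume separated components (Anderson et al., 2024), or at most about $p$ components with random, smoothed or otherwise restricted covariances (Ge et al., 2015; Bafna et al., 2022; Taveira Blomenhofer, 2023).

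If the activations are independent, (1) is independent component analysis with unknown Gaussian noise, which is solvable in polynomial time (Arora et al., 2012; Belkin et al., 2013). Auddy and Yuan (2025) give minimax rates for noiseless independent components. However, membership of a study makes activations strongly dependent. Kawanabe and Müller (2005) study estimating equations for sources with dependent variances. The closest identification results are those of Mesters and Zwiernik (2024) and Ribot et al. (2025). They allow broader classes of sources, but assume generic cumulants and rely on whitening, which an unknown $\Omega_0$ prevents.

In this paper we answer the three questions without independence, genericity or separation of the mixture components. The main idea is a two-sided comparison. If two models have the same fourth cumulant, each entry of the change of basis between them equals an entry of its inverse multiplied by a correlation. The same holds with the models exchanged, so every correlation attached to a nonzero entry is $\pm1$.

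Section 2 makes this argument quantitative and derives the identification criteria. Section 3 gives minimax and posterior rates. Section 4 turns the argument into an algorithm, and Section 5 discusses what remains open.

## 2 Adaptive partitions without labels

### 2.1 Model specification

We observe independent $y_1,\dots,y_n$ from (1). The $\psi_i$ are unobserved and have an arbitrary common law $\nu$. Write $\gamma_h$ for the columns of $\Gamma$ and $\pi_h=\mathrm{pr}(\psi_h=1)$. A parameter $\theta=(\Omega_0,\Gamma,\nu)$ is *admissible* if $\Omega_0$ is positive definite, $\Gamma$ has full column rank $k\geq 0$, and every $\pi_h\in(0,1)$. The value of $k$ is unknown.

We leave $\Omega_0$ unrestricted, as it is in APAFA when the number of shared factors is free. The rank condition is that of Bortolato and Canale. Some such condition is necessary, since two identical columns with opposite activations act as one shared factor.

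**Definition 1.** Two distinct factors $g,h$ are *replicated* if $\psi_g=\psi_h$ almost surely, and *complementary* if $\psi_g=1-\psi_h$ almost surely.

For quantitative statements, fix $K\ge4$, $\kappa\le p$ and $0<\delta\le1/2$, and define three nested classes.

- $\Theta$ contains the admissible parameters with $k\le\kappa$, $\|\Omega_0\|\le K$, all singular values of $\Gamma$ in $[1/K,K]$, and all $\pi_h\in[1/K,1-1/K]$.
- $\Theta_1\subset\Theta$ also requires $\mathrm{pr}(\psi_g=\psi_h)\ge\delta$ for all $g\ne h$.
- $\Theta_2\subset\Theta_1$ also requires $\mathrm{pr}(\psi_g\neq\psi_h)\ge\delta$ for all $g\ne h$.

These conditions involve only pairs, and the covariance matrix of $\psi$ may be singular.

We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Euclidean, operator, Frobenius and $L^2(\nu)$ norms. Positive constants $c,C$ depend only on $K$ and may change between occurrences. To compare loading matrices, pad them with zero columns to size $p\times p$ and let $d(\Gamma,\Gamma')$ be the minimum of $\|\Gamma-\Gamma'P\|_F$ over signed permutation matrices $P$. Finally, put

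$$
\Xi=\sum_h\pi_h\gamma_h\gamma_h^\top,\qquad\text{so that}\qquad \Omega_0=\mathrm{cov}(y)-\Xi .
$$

### 2.2 Moment structure

Standardize the activations and rescale the loadings:

$$
z_h=\frac{\psi_h-\pi_h}{\{\pi_h(1-\pi_h)\}^{1/2}},\qquad u_h=\{\pi_h(1-\pi_h)\}^{1/4}\gamma_h .
$$

Let $R_{gh}=E(z_gz_h)$, $s_h=E(z_h^3)$ and $U=(u_1,\dots,u_k)$. Since $s_h=(1-2\pi_h)\{\pi_h(1-\pi_h)\}^{-1/2}$,

$$
\gamma_h=(s_h^2+4)^{1/4}u_h,\qquad \Xi=\sum_h a(s_h)u_hu_h^\top,\qquad a(s)=\frac{(s^2+4)^{1/2}-s}{2}. \tag{2}
$$

The function $a$ is 1-Lipschitz.

The conditional variance of $t^\top y$, minus its mean, is $m(t)=\sum_h(u_h^\top t)^2z_h$. With $\mu_r(t)=E(t^\top y)^r$, the Gaussian moment formulas give two observable forms,

$$
F(t)=E\,m(t)^2=\frac{\mu_4}{3}-\mu_2^2,\qquad G(t)=E\,m(t)^3=\frac{\mu_6}{15}-\mu_2\mu_4+2\mu_2^3 .
$$

Differentiating the first,

$$
\tfrac14\nabla F(t)=\sum_hE\{m(t)z_h\}\,(u_h^\top t)\,u_h. \tag{3}
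$$

Let $t_1,\dots,t_k$ be the columns of $T=U(U^\top U)^{-1}$. Then $m(t_h)=z_h$, so

$$
F(t_h)=1,\qquad \tfrac14\nabla F(t_h)=u_h,\qquad G(t_h)=s_h. \tag{4}
$$

On $\Theta$ we have $\|U\|,\|T\|\le C$. We also use the following consequence of polarization: every homogeneous polynomial $f$ of degree $r\le6$ satisfies

$$
|\nabla f(t)|\le C|t|^{r-1}\sup_{|w|=1}|f(w)|. \tag{5}
$$

**Lemma 1.** *On $\Theta$,*

$$
1-R_{gh}\ge\tfrac2K\,\mathrm{pr}(\psi_g\ne\psi_h),\qquad 1+R_{gh}\ge\tfrac2K\,\mathrm{pr}(\psi_g=\psi_h),\qquad E|z_g-z_h|\le C(1-R_{gh}).
$$

*Proof.* We have $K^{-1/2}\le|z_h|\le K^{1/2}$, and $z_h$ is positive exactly when $\psi_h=1$. The first two bounds follow from $2(1\mp R_{gh})=E(z_g\mp z_h)^2$. Also $|z_g-z_h|\le C(|\psi_g-\psi_h|+|\pi_g-\pi_h|)$ and $|\pi_g-\pi_h|\le\mathrm{pr}(\psi_g\ne\psi_h)$. The third bound therefore follows from the first. ∎

### 2.3 Identification properties

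Primes denote quantities belonging to a second parameter $\theta'$. We compare two models through their one-dimensional moments:

$$
\eta=\eta(\theta,\theta')=\max_{r\in\{2,4,6\}}\ \sup_{|t|=1}|\mu_r(t)-\mu_r'(t)| .
$$

The next theorem is the central result. Only one of the two models needs to satisfy the pairwise conditions.

**Theorem 1.** *If $\theta\in\Theta_1$ and $\theta'\in\Theta$, then*

$$
\|\Xi-\Xi'\|_F^2\le C(k+k')\frac{\eta^2}{\delta^2},\qquad \|\Omega_0-\Omega_0'\|_F^2\le2p\eta^2+C(k+k')\frac{\eta^2}{\delta^2}.
$$

*If $\theta\in\Theta_2$, then also $d(\Gamma,\Gamma')^2\le C(k+k')\eta^2/\delta^2$.*

*Proof.* The second bound follows from the first, because the two covariance matrices of $y$ differ by at most $\eta$ in operator norm. Since $\|\Xi\|_F^2,\|\Gamma\|_F^2\le Ck$, we may assume that $\eta$ is below a small constant. On the unit sphere, $|F-F'|$ and $|G-G'|$ are at most $C\eta$.

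*Step 1: the two-sided comparison.* Put $B_{hj}=u_h^\top t_j'$ and $A_{jh}=u_j'^\top t_h$. Both matrices have operator norm at most $C$. Let

$$
m_j=m(t'_j)=\sum_hB_{hj}^2z_h,\qquad \ell_j=\|m_j\|_2 .
$$

Since $\ell_j^2=F(t_j')$ and $F'(t'_j)=1$, we have $|\ell_j-1|\le C\eta$. Define the correlations $\rho_{hj}=E(m_jz_h)/\ell_j\in[-1,1]$, and define $\rho'_{jh}$ by exchanging the models. Comparing $\nabla F$ with $\nabla F'$ at $t'_j$ and at $t_h$, by (3)–(5), gives

$$
\Big|u_j'-\sum_h\rho_{hj}B_{hj}u_h\Big|\le C\eta,\qquad \Big|u_h-\sum_j\rho'_{jh}A_{jh}u'_j\Big|\le C\eta. \tag{6}
$$

Multiply these vectors by $T^\top$ and $T'^\top$, respectively:

$$
\sum_h(A_{jh}-\rho_{hj}B_{hj})^2\le C\eta^2,\qquad \sum_j(B_{hj}-\rho'_{jh}A_{jh})^2\le C\eta^2. \tag{7}
$$

The second inequalities in (6) and (7) imply

$$
\|U-U'B^\top\|_F^2\le Ck\eta^2. \tag{8}
$$

Because $|\rho'_{jh}|\le1$,

$$
(1-|\rho_{hj}|)|B_{hj}|\le|B_{hj}-\rho'_{jh}\rho_{hj}B_{hj}|\le|B_{hj}-\rho'_{jh}A_{jh}|+|A_{jh}-\rho_{hj}B_{hj}| .
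$$

Define $\epsilon_j\ge0$ by $\delta^2\epsilon_j^2=\eta^2+\sum_h(1-|\rho_{hj}|)^2B_{hj}^2$. Summing (7) gives

$$
\sum_j\epsilon_j^2\le C(k+k')\eta^2/\delta^2. \tag{9}
$$

*Step 2: excluding correlations near $-1$.* We claim that, for every $j$,

$$
\sum_h(1-\rho_{hj})^2B_{hj}^2\le C\epsilon_j^2. \tag{10}
$$

Set $\tau=\delta/(2K)$. Lemma 1 gives $\|z_g+z_h\|_2^2\ge8\tau$ for all $g,h$. If $\rho_{gj}>1-\tau$ and $\rho_{hj}<-1+\tau$, then both $z_g$ and $-z_h$ are at distance less than $(2\tau)^{1/2}$ from $m_j/\ell_j$, a contradiction. So one of two cases holds.

If $\rho_{hj}\ge-1+\tau$ for all $h$, then $1-\rho_{hj}\le(2/\tau)(1-|\rho_{hj}|)$, which gives (10). If instead $\rho_{hj}\le1-\tau$ for all $h$, then

$$
\tfrac12\le\ell_j=\sum_h\rho_{hj}B_{hj}^2\le\sum_{h:\rho_{hj}>0}B_{hj}^2\le\delta^2\epsilon_j^2/\tau^2 .
$$

Thus $\epsilon_j\ge c$, and (10) holds because its left side is bounded.

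Put $\beta_j=\sum_hB_{hj}^2$. By (6), (10) and the Cauchy–Schwarz inequality,

$$
\Big|u'_j-\sum_hB_{hj}u_h\Big|\le C\epsilon_j,\qquad 0\le\beta_j-\ell_j=\sum_h(1-\rho_{hj})B_{hj}^2\le C\epsilon_j. \tag{11}
$$

In particular, $|\beta_j-1|\le C\epsilon_j$.

*Step 3: the specific covariance.* By Lemma 1 and (11),

$$
E|m_j-z_h|\le|\beta_j-1|+C\sum_gB_{gj}^2(1-R_{gh})=|\beta_j-1|+C(\beta_j-\ell_j\rho_{hj})\le C(\epsilon_j+1-\rho_{hj}).
$$

The variables $m_j$ and $z_h$ are bounded by $C$, and $|s'_j-Em_j^3|\le C\eta$ by (4). Hence $|s'_j-s_h|\le C(\epsilon_j+1-\rho_{hj})$, and (10) yields

$$
\sum_h(s'_j-s_h)^2B_{hj}^2\le C\epsilon_j^2. \tag{12}
$$

With $D=\mathrm{diag}\{a(s_h)\}$, formula (2) gives the identity

$$
\Xi-\Xi'=UD(U-U'B^\top)^\top+U(DB-BD')U'^\top+(UB-U')D'U'^\top .
$$

Bound the three terms by (8), (12) and (11), and apply (9). This proves the first assertion.

*Step 4: the loadings.* On $\Theta_2$ we also have $\|z_g-z_h\|_2^2\ge8\tau$ for $g\ne h$. So for each $j$ at most one $h$ has $|\rho_{hj}|>1-\tau$. If $h(j)$ maximizes $|\rho_{hj}|$, it follows that $\sum_{h\ne h(j)}B_{hj}^2\le C\epsilon_j^2$.

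Call $j$ good if $\epsilon_j$ is below a sufficiently small constant. For good $j$, the number $|B_{h(j)j}|$ is within $C\epsilon_j$ of 1. Then (11), (12) and (2) give $|\gamma'_j\mp\gamma_{h(j)}|\le C\epsilon_j$ for one choice of sign. Since $|\gamma'_j\pm\gamma'_l|\ge\sqrt2/K$ for $j\ne l$, the map $j\mapsto h(j)$ is injective on good indices.

At most $C\sum_j\epsilon_j^2$ indices are not good. Moreover $k-k'\le Ck\eta^2$ by (8), because $U'B^\top$ has rank at most $k'$ and the $k$ singular values of $U$ are at least $c$. So at most $C(k+k')\eta^2/\delta^2$ columns of the two matrices are unmatched. Each contributes at most $C$ to $d^2$, and (9) bounds the contribution of the matched columns. ∎

Setting $\eta=0$ gives exact criteria.

**Theorem 2.** *Let $\theta$ be admissible. Among admissible parameters with any number of specific factors:*

*(a) the law of $y$ determines $\Omega_0$ if and only if $\theta$ has no complementary pair;*

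*(b) it determines $\theta$, up to the order of the factors and the signs of the loadings, if and only if $\theta$ has no complementary or replicated pair.*

*Under these conditions, moments of order at most six determine $\Omega_0$ in (a) and $\Gamma$ in (b).*

*Proof.* Any two admissible parameters lie in $\Theta$ for $\kappa=p$ and large $K$. Under the stated conditions, $\theta$ lies in $\Theta_1$ or $\Theta_2$ for small $\delta$. Theorem 1 then identifies $\Omega_0$ and, in (b), $\Gamma$. The map $\psi\mapsto\Omega(\psi)$ is injective, and distinct Gaussian densities are linearly independent, so $\nu$ is identified too.

Conversely, suppose that $\psi_2=1-\psi_1$. Put

$$
\gamma'_1=\gamma_1\cosh\alpha+\gamma_2\sinh\alpha,\qquad \gamma_2'=\gamma_1\sinh\alpha+\gamma_2\cosh\alpha .
$$

Then $\gamma_1'\gamma_1'^\top-\gamma_1\gamma_1^\top=\gamma_2'\gamma_2'^\top-\gamma_2\gamma_2^\top$, and this matrix is nonzero for $\alpha\ne0$. Subtracting it from $\Omega_0$ leaves $\Omega(\psi)$ unchanged almost surely and, for small $\alpha$, preserves admissibility. If instead $\psi_1=\psi_2$, any rotation of $(\gamma_1,\gamma_2)$ leaves $\Omega(\psi)$ unchanged. ∎

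The absence of replicated pairs is the non-replicable sparsity pattern condition of Bortolato and Canale. Theorem 2 shows that exactly one more condition is needed once $\Omega_0$ may vary. For example, suppose each study has its own factors and there are no other specific factors. Then $\Omega_0$ is identified with three or more studies, but not with two. Both counterexamples in the proof survive observation of $\psi$, so labels would not improve either criterion.

The first step of the proof of Theorem 1 also applies to continuous variances.

**Corollary 1.** *In (1), let $\psi$ be any nonnegative random vector with finite positive variances. If no two coordinates have correlation $\pm1$, the fourth cumulant of $y$ determines the columns of $\Gamma$ up to order and scale, among all such models of full column rank.*

*Proof.* Standardize $\psi_h$ and set $u_h=\mathrm{var}(\psi_h)^{1/4}\gamma_h$. Step 1 uses only $F$, which is one third of the fourth cumulant. If $F=F'$, it shows that $B_{hj}\ne0$ forces $z_h=\pm m_j$. So each column of $B$ has at most one nonzero entry. By (6), each $u'_j$ is proportional to some $u_h$, and $U,U'$ have the same span. ∎

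## 3 Estimation rates

### 3.1 Two preliminary bounds

We estimate moments by the classical median-of-means method (see Lugosi and Mendelson, 2019). By (5), there is a net $\mathcal N$ of at most $C^p$ unit vectors such that $\sup_{|t|=1}|f(t)|\le2\max_{\mathcal N}|f|$ for every form $f$ of degree at most six.

Take $N$ disjoint blocks of $\lfloor n/N\rfloor$ units. Let $\hat\mu_r(t)$ be a median of the block averages of $(t^\top y_i)^r$, and put

$$
\Delta(\theta)=\max_{r\in\{2,4,6\}}\max_{t\in\mathcal N}|\hat\mu_r(t)-\mu_r(t)| .
$$

Then $\eta(\theta,\theta')\le2\Delta(\theta)+2\Delta(\theta')$.

**Lemma 2.** *If $3p\le N\le n$ and $\theta\in\Theta$, then $\mathrm{pr}_\theta\{\Delta(\theta)>x(N/n)^{1/2}\}\le(C/x)^N$ for all $x>0$.*

*Proof.* Each $(t^\top y)^r$ has variance at most $C$. A block average therefore errs by more than $x(N/n)^{1/2}$ with probability at most $C/x^2$. The median does so with probability at most $2^N(C/x^2)^{N/2}$. Take a union bound over $t$ and $r$. ∎

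The second bound explains the factor $\delta^{-2}$ in the rates. We write $\mathrm{KL}$ for the Kullback–Leibler divergence between the laws of two vectors.

**Lemma 3.** *Let $\zeta$ have independent coordinates. Suppose each is either standard normal or has the law $(1-\delta)N(0,v)+\delta N(0,5-v)$, with $v\in\{2,3\}$, rescaled to unit variance. Then, for every orthogonal matrix $O$,*

$$
\mathrm{KL}(O\zeta,\zeta)\le C\delta^2\|O-I\|_F^2 .
$$

*Proof.* Conditionally on the mixture labels, $\zeta_i\sim N(0,V_i)$. The $V_i$ lie in $[2/3,3/2]$ and have mean 1 and variance at most $\delta/4$. Likewise $(O\zeta)_i\sim N(0,\tilde V_i)$, where $\tilde V_i=\sum_lO_{il}^2V_l$.

Let $r_i$ be the log density of $\zeta_i$ relative to $N(0,1)$, and let $\lambda_i(w)$ be the mean of $r_i$ under $N(0,w)$. Since $|O\zeta|=|\zeta|$,

$$
\mathrm{KL}(O\zeta,\zeta)=\sum_iE\{\lambda_i(V_i)-\lambda_i(\tilde V_i)\}.
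$$

For a Gaussian coordinate, $r_i=0$. Otherwise $r_i(x)$ is a quadratic polynomial plus $\log\{1-\delta+\delta\omega(x)\}$, where $\omega(x)\le Ce^{x^2/4}$ is the ratio of the two component densities. The quadratic contributes an affine function to $\lambda_i$. The logarithm is at most $C\delta e^{x^2/4}$ in absolute value. The second derivative in $w$ of the $N(0,w)$ density is bounded by $C(1+x^4)e^{-x^2/3}$ for $w\in[2/3,3/2]$. Hence $|\lambda_i''|\le C\delta$ on that interval.

As $EV_i=E\tilde V_i=1$, we may subtract from $\lambda_i$ its tangent at 1. The $i$th summand is then at most

$$
C\delta\,E\{(|V_i-1|+|\tilde V_i-1|)\,|V_i-\tilde V_i|\}\le C\delta^2(1-O_{ii}^2).
$$

The last step uses Cauchy–Schwarz and $V_i-\tilde V_i=\sum_{l\ne i}O_{il}^2(V_i-V_l)$. Finally, $\sum_i(1-O_{ii}^2)\le2\sum_i(1-O_{ii})=\|O-I\|_F^2$. ∎

### 3.2 Minimax and posterior rates

Define the minimax risks

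$$
\mathcal R_{\rm shared}=\inf_{\hat\Omega_0}\sup_{\Theta_1}E\|\hat\Omega_0-\Omega_0\|_F^2,\qquad \mathcal R_{\rm load}=\inf_{\hat\Gamma}\sup_{\Theta_2}E\,d(\hat\Gamma,\Gamma)^2 .
$$

**Theorem 3.** *Let $2\le\kappa\le p$. There is $C_0=C_0(K)$ such that, if $n\ge C_0\kappa p$ or $\kappa\ge p/2$,*

$$
\mathcal R_{\rm shared}\asymp\min\Big(p,\frac{p^2}n\Big)+\min\Big(\kappa,\frac{\kappa^2}{n\delta^2}\Big),\qquad
\mathcal R_{\rm load}\asymp\min\Big(\kappa,\frac{\kappa p}n\Big)+\min\Big(\kappa,\frac{\kappa^2}{n\delta^2}\Big),
$$

*with constants depending only on $K$. For all $n$ and $\kappa$, the lower bounds hold, and the upper bounds hold with $\kappa^2$ replaced by $\kappa p$. The estimators do not use $\delta$.*

For fixed $\delta$, the squared error per loading vector is thus of order $\min(1,p/n)$, whatever the number of hidden groups.

*Proof.* *Upper bounds.* On $\Theta$, the squared losses for $\Gamma$ and $\Xi$ are at most $C\kappa$, and that for $\mathrm{cov}(y)$ is at most $Cp$. We may therefore assume $n\ge3p$. Take $N=3p$, and let $\hat\theta$ minimize $\Delta$ to within $n^{-1/2}$ over a countable dense subset of $\Theta$. Lemma 2 shows that $\eta=\eta(\theta,\hat\theta)$ satisfies

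$$
\mathrm{pr}\{\eta>x(p/n)^{1/2}\}\le(C/x)^{3p},\qquad E\eta^2\le Cp/n. \tag{13}
$$

Theorem 1 gives the upper bounds with $\kappa p$ in place of $\kappa^2$. This covers $\kappa\ge p/2$.

Now let $n\ge C_0\kappa p$. Compute $\hat\theta$ from half of the sample, and let $W$ be an orthonormal basis for its specific loadings. By (8), or trivially when $\eta\geq c$,

$$
\|(I-WW^\top)\Gamma\|_F^2+\|\Xi-WW^\top\Xi WW^\top\|_F^2\le C\kappa\eta^2. \tag{14}
$$

Suppose the right side is at most $1/(4K^2)$. Then the singular values of $W^\top\Gamma$ are at least $1/(2K)$. So the projected second half $W^\top y_i$ follows (1) in dimension at most $\kappa$, with the same $\nu$ and with $2K$ in place of $K$.

The bound already proved estimates $W^\top\Gamma$ and $W^\top\Xi W$ with risk $C\min\{\kappa,\kappa^2/(n\delta^2)\}$. Map these estimates back by $W$, and estimate $\mathrm{cov}(y)$ by its value under $\hat\theta$. By (13) and (14), this adds $C\kappa p/n$ for $\Gamma$ and $\Xi$, and $C\min(p,p^2/n)$ for $\mathrm{cov}(y)$. The excluded event contributes at most $C\kappa(C\kappa p/n)^{3p/2}\le C\kappa p/n$ when $C_0$ is large.

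*Lower bounds.* We use one form of Fano's method three times. Consider models indexed by $d_1\times d_2$ matrices $H$, with $d_1\ge d_2$ and $\|H\|\le1/20$. Suppose that the divergence of one observation from model $H=0$ is at most $C\iota\|H\|_F^2$, and that the targets are at distance at least $c\|H-H'\|_F$. Then the minimax squared risk is at least

$$
c\min\{d_2,\ d_1d_2/(n\iota)\}. \tag{15}
$$

To see this, note that at least half of the cube $[-1,1]^{d_1\times d_2}$ has operator norm at most $Cd_1^{1/2}$. A Frobenius ball of radius $c(d_1d_2)^{1/2}$ covers at most a fraction $16^{-d_1d_2}$ of the cube. After rescaling, we obtain $8^{d_1d_2}$ matrices with $\|H\|\le\epsilon$ and mutual distances at least $c\epsilon d_2^{1/2}$. Fano's inequality with $\epsilon^2=c\min\{1,d_1/(n\iota)\}$ gives (15).

For square $H$, write $X_H=\begin{pmatrix}0&H\\H^\top&0\end{pmatrix}$. In the constructions below, unused coordinates are independent standard normal.

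First, $k=0$ and $\Omega_0=2I+X_H$, with $d_1=d_2=\lfloor p/2\rfloor$ and $\iota=1$, give the term $\min(p,p^2/n)$.

Second, take $\Omega_0=I$, uniform $\nu$ and $\Gamma=(I_\kappa,0)^\top+H$. Revealing $\psi$ bounds the divergence by $C\|H\|_F^2$. Every column is close to its own coordinate vector, so the identity is the optimal permutation in $d$. This gives the term $\min(\kappa,\kappa p/n)$.

Third, let $q=\lfloor\kappa/2\rfloor$ and draw a fair bit $b$. Set the first $q$ activations to $b$ and the next $q$ to $1-b$, and then flip each independently with probability $\delta$. Every pair agrees, and disagrees, with probability at least $2\delta(1-\delta)\ge\delta$. For $H$ of size $q\times q$, put

$$
\Gamma_H=\exp(X_H),\qquad \Omega_{0,H}=4I-\tfrac12\Gamma_H^2 .
$$

These models lie in $\Theta_2$. A scalar Lipschitz function, applied to symmetric matrices, is Lipschitz in Frobenius norm with the same constant. Applying this to the logarithm shows that both targets are separated by $c\|H-H'\|_F$. The identity is again the optimal permutation.

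Let $J=\mathrm{diag}(I_q,-I_q)$. Since $X_HJ=-JX_H$, we have $\Gamma_HJ\Gamma_H=J$. Therefore

$$
\mathrm{cov}(y\mid b)=4I\pm(\tfrac12-\delta)J
$$

does not depend on $H$. We can write $y=\Gamma_Hx+(4I-\frac52\Gamma_H^2)^{1/2}w$, where $x\mid\psi\sim N\{0,2I+\mathrm{diag}(\psi)\}$ and $w$ is an independent standard normal vector. Given $b$, standardizing $(x,w)$ gives $y=L_H\zeta$, with $\zeta$ as in Lemma 3. Here $L_HL_H^\top=L_0L_0^\top\succeq3I$ and $\|L_H-L_0\|_F\le C\|H\|_F$.

The matrices $Y_H=L_H^\top(L_0L_0^\top)^{-1/2}$ have orthonormal columns. Choose orthonormal complements such that $(Y_0^\perp)^\top Y_H^\perp$ is symmetric positive semidefinite. Its eigenvalues $\sigma$ lie in $[0,1]$ and satisfy $1-\sigma\le1-\sigma^2$, so

$$
\|Y_H^\perp-Y_0^\perp\|_F^2\le2\|Y_0^\top Y_H^\perp\|_F^2\le2\|Y_H-Y_0\|_F^2 .
$$

Thus the orthogonal matrix $O=(Y_0,Y_0^\perp)(Y_H,Y_H^\perp)^\top$ satisfies $L_H=L_0O$ and $\|O-I\|_F\le C\|H\|_F$.

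Revealing $b$ can only increase the divergence, and applying $L_0$ can only decrease it. Lemma 3 therefore permits $\iota=\delta^2$ in (15). This gives the remaining term for both risks. ∎

In the third family, an off-diagonal-block entry of $\Omega(\psi)$ moves to first order exactly when its two activations agree. If $\psi$ were observed, the Fisher information at $H=0$ would thus be of order $\delta$. Hiding it reduces the information to at most order $\delta^2$.

Theorem 1 also yields posterior contraction for the interpretable parameters. In the next statement $K$ is fixed, while $p,\kappa,\delta$ may depend on $n$.

**Corollary 2.** *Let the true parameter $\theta\in\Theta_1$ have density $f_\theta$. Suppose that $\varepsilon_n\to0$, $n\varepsilon_n^2\to\infty$ and $n\varepsilon_n^2\ge p$. Let a prior on $\Theta$ give mass at least $e^{-n\varepsilon_n^2}$ to the parameters $\theta'$ for which the first two moments of $\log(f_\theta/f_{\theta'})$ under $\theta$ are at most $\varepsilon_n^2$. Then the posterior probability of*

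$$
\|\Omega_0'-\Omega_0\|_F^2\le C(p+\kappa/\delta^2)\varepsilon_n^2
$$

*tends to one in probability. If $\theta\in\Theta_2$, so does that of $d(\Gamma',\Gamma)^2\le C\kappa\varepsilon_n^2/\delta^2$.*

*Proof.* Take $N=\lceil4n\varepsilon_n^2\rceil$, and reject $\theta$ when $\Delta(\theta)>C_1\varepsilon_n$. For large $C_1$, Lemma 2 bounds both error probabilities by $e^{-N}$, uniformly over alternatives with $\eta(\theta,\theta')>4C_1\varepsilon_n$. By Lemma 8.1 of Ghosal et al. (2000), the prior-averaged likelihood ratio is at least $e^{-3n\varepsilon_n^2}$ with probability at least $1-1/(n\varepsilon_n^2)$. The posterior mass of these alternatives therefore tends to zero. Apply Theorem 1. ∎

## 4 Polynomial-time computation

The estimator of Section 3 requires an exponential search. We now replace it by a semidefinite program. We follow the sum-of-squares principle that a low-degree proof of uniqueness yields an algorithm (Barak et al., 2015). Set $M=pK/\delta$ and $\kappa=p$.

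**Theorem 4.** *There is an absolute constant $L$ such that, for $n\ge M^L$, each of the following tasks can be performed from the data and $K$ in time polynomial in $n$, with success probability at least $0.9$.*

*(a) For every $\theta\in\Theta_1$, find $k$ and an estimate with $\|\hat\Omega_0-\Omega_0\|_F\le n^{-1/L}$.*

*(b) For every $\theta\in\Theta_2$, find $k$ and estimates with*

$$
d(\hat\Gamma,\Gamma)^2\le C\Big(\frac{kp}n+\frac{k^2}{n\delta^2}\Big),\qquad \|\hat\Omega_0-\Omega_0\|_F^2\le C\Big(\frac{p^2}n+\frac{k^2}{n\delta^2}\Big).
$$

*Proof.* All exponents denoted $O(1)$ are absolute, and $L$ is chosen last. Form $\hat F$ and $\hat G$ from the ordinary sample moments. By Markov's inequality, with probability at least $0.99$, their coefficients and the sample covariance have errors at most $M^{O(1)}n^{-1/2}$. We work on this event.

*Step 1: the number of factors.* Arrange the symmetric coefficient tensor of $F$ as a $p\times p^3$ matrix. By (3) and (4), its range lies in the span of $U$, and it maps $t_h^{\otimes3}$ to $u_h$. It therefore has rank $k$, with nonzero singular values at least $M^{-O(1)}$. So exactly $k$ singular values of its sample version exceed $n^{-1/3}$. If $k=0$, return the sample covariance.

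*Step 2: the program.* Introduce indeterminates $u'_j,t'_j\in\mathbb R^p$ and $z'_j\in\mathbb R^k$ for $j\le k$, and put $F'(t)=|\sum_j(u_j'^\top t)^2z'_j|^2$. Fix a large absolute integer $D$. Find a linear functional $\tilde E$ on polynomials of degree at most $2D$ such that:

- $\tilde E1=1$, and $\tilde Ef^2\ge0$ whenever $\deg f\le D$;
- every monomial has value at most $2K^{4D}$ in absolute value;
- $\tilde Er^2\le n^{-2/3}$ whenever $r$ is $u_j'^\top t'_l-1_{\{j=l\}}$, or $|z'_j|^2-1$, or a coefficient of $F'-\hat F$.

This is a semidefinite program of size $p^{O(1)}$. Embed the span of the true $z_h$ isometrically in $\mathbb R^k$. Evaluation at the true parameters is then feasible. Mixing it with a little of the uniform law on a cube shows that the feasible set contains a ball of inverse polynomial radius. The ellipsoid method therefore finds a solution in polynomial time.

*Step 3: what every solution satisfies.* All polynomials below have bounded degree and coefficients of size $M^{O(1)}$. Write $r\approx0$ if $\tilde Er^2\le M^{O(1)}n^{-\alpha}$ for an absolute $\alpha>0$, and apply this notation entrywise to arrays. The Cauchy–Schwarz inequality for $\tilde E$ gives three rules.

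1. A sum of $M^{O(1)}$ terms that are $\approx0$ is $\approx0$.
2. If $r\approx0$, then $rf\approx0$, because $\tilde E(rf)^2\le(\tilde Er^2)^{1/2}(\tilde Er^2f^4)^{1/2}$.
3. If a sum of squares is $\approx0$, so is each polynomial being squared, because $|\tilde Ef|\le(\tilde Ef^2)^{1/2}$.

We apply these rules a bounded number of times in succession. Hence $D$ and $\alpha$ can be taken absolute.

Define $A$ and $B$ as in Theorem 1. Put $m_j=\sum_hB_{hj}^2z_h$, $m'_h=\sum_jA_{jh}^2z'_j$, $\rho_{hj}=m_j^\top z_h$ and $\rho'_{jh}=m_h'^\top z'_j$. Evaluating $F\approx F'$ and its gradient at $t'_j$ and $t_h$ gives

$$
|m_j|^2\approx|m'_h|^2\approx1,\qquad u'_j\approx\sum_h\rho_{hj}B_{hj}u_h,\qquad u_h\approx\sum_j\rho'_{jh}A_{jh}u'_j .
$$

Consequently $A_{jh}\approx\rho_{hj}B_{hj}$, $B_{hj}\approx\rho'_{jh}A_{jh}$ and $U\approx U'B^\top$. It follows that

$$
B_{hj}^2|m_j-\rho_{hj}z_h|^2+A_{jh}^2|m'_h-\rho'_{jh}z'_j|^2\approx(B_{hj}^2-A_{jh}^2)+(A_{jh}^2-B_{hj}^2)=0 .
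$$

By rule 3, $B_{hj}(m_j-\rho_{hj}z_h)\approx0$.

Fix $j$ and omit it from the notation. Inner products with $m$ and $z_g$ give $B_h\rho_h^2\approx B_h$ and $B_h\rho_g\approx B_h\rho_hR_{gh}$. Thus

$$
B_gB_h\approx B_gB_h\rho_g^2\approx B_gB_h\rho_h^2R_{gh}^2\approx B_gB_hR_{gh}^2 .
$$

Dividing by $1+R_{gh}\ge2\delta/K$, we obtain

$$
(1-R_{gh})B_gB_h\approx0. \tag{16}
$$

Since $|z_g-z_h|^2=2(1-R_{gh})$, rules 2 and 3 give $B_gB_h(z_g-z_h)\approx0$. Hence $B_hm\approx\beta B_hz_h$, where $\beta=\sum_gB_g^2$. Taking squared norms gives $B_h^2(\beta^2-1)\approx0$. So the sum of squares $B_h^2(\beta-1)^2(1+\beta)$ is $\approx0$. Restoring $j$,

$$
B_{hj}(\beta_j-1)\approx0,\qquad B_{hj}(m_j-z_h)\approx0,\qquad U'\approx UB. \tag{17}
$$

Set $s'_j=\hat G(t'_j)$. The difference $G(t'_j)-s_h$ is the inner product of $m_j-z_h$ with the projection of the random variable $m_j^2+m_jz_h+z_h^2$ onto the span of the $z_g$. That projection has coefficients of size $M^{O(1)}$. So (17) gives $B_{hj}(s'_j-s_h)\approx0$. Together with $U\approx U'B^\top$, this proves

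$$
U'U'^\top\approx UU^\top,\qquad U'\mathrm{diag}(s')U'^\top\approx U\mathrm{diag}(s)U^\top .
$$

*Step 4: reading off the parameters.* Applying $\tilde E$ gives $P=UU^\top$ and $S=U\mathrm{diag}(s)U^\top$ with error $M^{O(1)}n^{-\alpha}$. Let $W$ be the inverse square root of $P$ on its range. The vectors $o_h=Wu_h$ are orthonormal, so (2) becomes

$$
\Xi=P^{1/2}\,a(WSW)\,P^{1/2}.
$$

After the estimate of $P$ is truncated to rank $k$, these operations amplify errors by at most $M^{O(1)}$. Subtracting the estimate of $\Xi$ from the sample covariance proves (a).

On $\Theta_2$, (16) and Lemma 1 give $B_{gj}B_{hj}\approx0$ for $g\ne h$. Then (17) gives $B_{hj}^3\approx B_{hj}$. Also $U\approx UBB^\top$, so $BB^\top\approx I$. Hence

$$
\sum_ju_j'^{\otimes4}\approx\sum_h\Big(\sum_jB_{hj}^4\Big)u_h^{\otimes4}\approx\sum_hu_h^{\otimes4}.
$$

Apply $\tilde E$, multiply by the estimate of $W$ in each mode, and contract twice with a standard normal vector $\xi$. The result approximates $\sum_h(\xi^\top o_h)^2o_ho_h^\top$. With probability at least $0.99$, the nonzero eigenvalues of this matrix are separated from each other and from zero by $M^{-O(1)}$. The eigenvectors therefore give $U=P^{1/2}(o_1,\dots,o_k)$, up to order and signs, with error $M^{O(1)}n^{-\alpha}$.

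*Step 5: refinement.* For a $p\times k$ matrix $V$ with columns $v_h$, let $t_h(V)$ be the columns of $V(V^\top V)^{-1}$. Let $\Phi_F(V)$ have columns $\frac14\nabla F\{t_h(V)\}-v_h$. By (4), $\Phi_F(U)=0$.

Consider a perturbation $UQ+Z$ with $U^\top Z=0$. It changes $u_g^\top t_h(V)$ by $-Q_{hg}$ to first order. By (3), the derivative of $\Phi_F$ at $U$ sends it to $-U\mathcal L(Q)-Z$, where

$$
\mathcal L(Q)_{hh}=4Q_{hh},\qquad \mathcal L(Q)_{gh}=Q_{gh}+R_{gh}Q_{hg}\quad(g\ne h).
$$

The self-adjoint map $\mathcal L$ has eigenvalues $4$ and $1\pm R_{gh}$, all at least $2\delta/K$.

Within distance $M^{-O(1)}$ of $U$, the first two derivatives of $\Phi_F$ are bounded by $M^{O(1)}$. There, $\Phi_{\hat F}-\Phi_F$ and its first two derivatives are bounded by $M^{O(1)}n^{-1/2}$. Newton's method for $\Phi_{\hat F}=0$, started from Step 4, therefore converges quadratically. After $O(\log n)$ iterations it gives

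$$
\hat U-U=UQ+Z+O(M^{O(1)}/n),\qquad\text{where}\quad U\mathcal L(Q)+Z=\Phi_{\hat F}(U),\quad U^\top Z=0.
$$

The columns of $\Phi_{\hat F}(U)$ are $\frac14\nabla(\hat F-F)(t_h)$. In any fixed unit direction, each has mean square at most $C/n$. Thus $E\|Z\|_F^2\le Ckp/n$ and $E\|Q\|_F^2\le Ck^2/(n\delta^2)$.

Finally put $\hat s_h=\hat G\{t_h(\hat U)\}$. Since $\nabla G(t_h)=6s_hu_h$,

$$
\hat s_h-s_h=(\hat G-G)(t_h)-6s_hQ_{hh}+O(M^{O(1)}/n).
$$

The first two terms have mean square at most $C/n$. Substitute $\hat U$ and $\hat s$ in (2), and subtract the resulting $\hat\Xi$ from the sample covariance, whose squared risk is at most $Cp^2/n$. For large $L$, the remainders total at most $n^{-1/2}$. Markov's inequality proves (b). ∎

## 5 Discussion

The shared covariance and specific loadings of an adaptive partition model can be learned without assigning units to groups, and without estimating the $2^k$ group frequencies. For well-conditioned loadings, the dependence among activations affects the minimax rates only through pairs that are almost equal or almost complementary.

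Several questions remain. We have not optimized the exponent in Theorem 4, and its semidefinite program is not proposed as a practical procedure. The sharp dependence on $\delta$ is open when $\kappa\ll p$ and $n<C_0\kappa p$. We have also not determined the sharp dependence on $K$, which matters for weak factors and very rare groups. Corollary 2 requires a prior that gives enough mass near the true distribution, so it does not cover fitting independent activations to dependent ones. The probit version of APAFA needs a different argument, since the moments used here are then unobserved.
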